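# Edge of Stability in Rank-1 Linear Classifiers with Arbitrary Initialization and Arbitrary Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with step size $\eta$ often trains at the Edge of Stability, where the loss repeatedly rises and falls and the sharpness stays near $2/\eta$. For a rank-1 linear classifier with logistic loss, Kapoor & Ge (2026) proved that the loss has at most one local maximum if there is one datapoint and two of the weight vectors start out equal. We determine what happens when either hypothesis is removed. With one datapoint and arbitrary initialization, the loss can oscillate forever, at every step size. Nevertheless, almost every trajectory is eventually monotone and reaches zero loss in the limit. Under Gaussian initialization, the probability of at least $K$ local maxima lies between two decaying exponentials in $K$. With equal initialization, the bound of one local maximum holds for a separable dataset exactly when its inputs are collinear. On every other separable dataset, at every step size, an open set of initializations produces progressive sharpening, then arbitrarily many oscillations of the sharpness about $2/\eta$, and finally convergence to zero loss.

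## 1 Introduction

The descent lemma guarantees that a gradient step does not increase the loss if the sharpness, the top eigenvalue of the Hessian, stays below $2/\eta$ along the step. Cohen et al. (2021) found that neural network training usually leaves this regime. The sharpness first climbs to $2/\eta$ (progressive sharpening). It then remains near that value while the loss moves non-monotonically (Edge of Stability).

Kapoor & Ge (2026) looked for the smallest classification problem with this behavior, using the model $\mathbf x\mapsto q^Tu\,v^T\mathbf x$ with logistic loss. Their Theorem 4.2 states that, for one datapoint and the *balanced* initialization $u_0=q_0$, the loss has at most one local maximum. They also prove perpetual oscillation for a limiting two-point system with zero margin. They leave open the cases of two general datapoints and of multiple separable datapoints.

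Balanced initializations form a null set, so their theorem does not cover independently sampled weights. It also does not identify which property of a single datapoint prevents oscillation. We address both questions.

### 1.1 Our Contributions

All our results hold at every step size and every width.

First, we remove the balance assumption (Theorem 4.5). The bound of one local maximum then fails, and there is even a periodic trajectory with non-constant loss. Oscillation is still almost surely transient. Under Gaussian initialization, the probability of any loss increase after step $n$ is $O((5/6)^n)$, uniformly in the width. A lower bound shows that exponential decay is the correct order.

Second, we treat all separable datasets (Theorem 4.6 and Corollary 4.7). Along balanced trajectories, the number of local maxima is at most one for collinear inputs and is unbounded otherwise. In the latter case we prove progressive sharpening, oscillation about $2/\eta$, and convergence along a single trajectory. This settles the existence of Edge of Stability in the cases left open by Kapoor & Ge.

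Third, for two points with small positive margin $\gamma$, we obtain $\Omega(\gamma^{-1/2})$ oscillations from initializations of bounded norm (Theorem 4.8). This is the regime that Kapoor & Ge explored numerically.

## 2 Related Work

The closest work is Kapoor & Ge (2026), whose model and two-point coordinates we use. Their oscillation theorem comes from a Neimark–Sacker bifurcation in the zero-margin limit. Our theorems concern data with positive margin.

For general losses, Damian et al. (2023) explain Edge of Stability through a planar oscillator with a conserved energy. The proof of Theorem 4.8 uses their idea. Tarmoun et al. (2026) quantify this self-stabilization for exponential-tail losses, under regularity conditions that they verify for symmetric separable data.

Among particular models, Zhu et al. (2023) and Kalra et al. (2025) analyze small linear networks with squared loss. Liang & Montúfar (2025) show that, for two factors with squared loss, gradient descent folds a region over itself several times and thereby creates periodic orbits. We use a similar viewpoint for three factors with logistic loss. Estimating escape rates by summing inverse Jacobians is classical (Pianigiani & Yorke, 1979). The work here lies in finding a region where this sum is below one, and in controlling its infinite volume.

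For separable logistic regression, Wu et al. (2023, 2024) prove convergence at large step sizes. Crawshaw & Liu (2026) and Wen et al. (2026) refine the length of the oscillatory phase. Those objectives are convex, whereas ours is not. Lyu & Li (2020) and Cai et al. (2024) analyze networks once the loss is small, and Lemma A.1 is an argument of their type. The one-dimensional map behind Theorem 4.6 is the population model of Ricker (1954).

## 3 Preliminaries and Notation

### 3.1 Two-Layer Rank-1 Linear Model

The parameters are $\theta=(q,u,v)\in\mathbb R^h\times\mathbb R^h\times\mathbb R^d$. Given data $(\mathbf x_i,y_i)_{i=1}^N$ with $y_i=\pm1$, put $\mathbf z_i=y_i\mathbf x_i$ and

$$L(\theta)=\sum_{i=1}^N\ell(f_i),\qquad f_i=q^Tu\,v^T\mathbf z_i,\qquad \ell(f)=\log(1+e^{-f}).$$

Let $\sigma(f)=1/(1+e^{-f})$ and $\mathbf s=\sum_i\sigma(-f_i)\mathbf z_i$. A prime on a state variable denotes its next value. Gradient descent is

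$$q'=q+\eta(v^T\mathbf s)u,\qquad u'=u+\eta(v^T\mathbf s)q,\qquad v'=v+\eta(q^Tu)\mathbf s.\tag{1}$$

In particular, the condition $u=q$ is preserved.

### 3.2 Definitions

**Definition 1 (Sharpness).** The sharpness at time $t$ is $\lambda_t=\lambda_{\max}(\nabla^2L(\theta_t))$.

**Definition 2 (Local Maximum).** Write $L_t=L(\theta_t)$. A time $t\ge1$ is a local maximum if $L_{t-1}<L_t>L_{t+1}$. We denote the number of local maxima by $P\in\{0,1,\dots,\infty\}$.

Kapoor & Ge test for Edge of Stability with the condition $P\ge2$.

### 3.3 Data Setup

We always assume that the data are *separable*: some vector has positive inner product with every $\mathbf z_i$. They are *collinear* if the inputs span a line through the origin. In that case $\mathbf z_i=\kappa_i\mathbf e$ with $\|\mathbf e\|=1$ and $\kappa_i>0$, and we set $\kappa=\sum_i\kappa_i$. A single nonzero datapoint is collinear, with $\kappa=\|\mathbf x\|$.

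## 4 Analysis of Gradient Descent Dynamics

### 4.1 Single Training Datapoint and Collinear Data

We first reduce the dynamics to three scalars. Let $w=v^T\mathbf e$ and $g=\kappa^{-1}\sum_i\kappa_i\sigma(-f_i)$. By (1), each step multiplies $q\pm u$ by $1\pm\eta\kappa gw$. Let the scalars $\alpha_\pm$ start at $\|q_0\pm u_0\|$ and be multiplied by the same factors. Then $q^Tu=(\alpha_+^2-\alpha_-^2)/4$. Define

$$\xi=\eta\kappa\left(\frac{\alpha_++\alpha_-}2,\ \frac{\alpha_+-\alpha_-}2,\ w\right),\qquad F=-\xi_1\xi_2\xi_3 .$$

Since $f_i=-\kappa_iF/(\eta\kappa)^3$, the loss is a strictly increasing function of $F$. Also $g=G(F)$, where $G$ is increasing and analytic, with $\frac12<G(F)<1$ for $F>0$. The update becomes

$$\xi'=\xi+g\,(\xi_2\xi_3,\ \xi_1\xi_3,\ \xi_1\xi_2).\tag{2}$$

When $F\ne0$, this multiplies $\xi_j$ by $1-gF/\xi_j^2$. If $F<0$, every multiplier exceeds one, so $F'<F$. If $F=0$, say $\xi_3=0$, then $F'=-g\xi_1^2\xi_2^2\le0$. Hence the loss never increases once $F\le0$.

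For $F>0$, write $r=(x,y,z)=(|\xi_1|,|\xi_2|,|\xi_3|)\in\mathcal O=(0,\infty)^3$, so that $F=xyz$. We have $F'>0$ on exactly four disjoint regions:

- $D_0$, where all three multipliers are positive;
- $D_j$ for $j=1,2,3$, where the $j$-th multiplier is positive and the other two are negative.

On these regions write $r'=T(r)$, and let $T_j$ be the restriction of $T$ to $D_j$. For example,

$$T_3(x,y,z)=(gyz-x,\ gxz-y,\ z-gxy),\tag{3}$$

and $D_3$ is the set where these three entries are positive. On $D_3$ we have $z>\max(x,y)$ and $gz>1$. The regions $D_1$ and $D_2$ are symmetric to it. Finally, define

$$E(r)=g^2(x^2+y^2+z^2)+2g^3xyz,\qquad D=(D_1\cup D_2\cup D_3)\cap\{E>4\}.$$

The first lemma shows that the loss can increase only until the trajectory leaves $D$.

**Lemma 4.1.** *If $F>0$ and $r\notin D$, then $F'<F$, and either $F'\le0$ or $r'\notin D$.*

The second shows that the loss can rise after a fall only if the trajectory changes region.

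**Lemma 4.2.** *If $r_t,r_{t+1}\in D_j$ for the same $j\ge1$ and $F_{t+1}\le F_t$, then $F_{t+2}<F_{t+1}$.*

Such changes are possible because each region covers the whole octant.

**Lemma 4.3.** *For $j=1,2,3$, the map $T_j:D_j\to\mathcal O$ is a diffeomorphism, with $|\det\nabla T_j|\ge E-1$. If the $j$-th coordinate of $T_j(r)$ is not strictly the largest, then $E(r)>5$.*

However, few trajectories stay in $D$ for long. Let $S_n=\{r_0: r_0,\dots,r_n\in D\}$.

**Lemma 4.4.** *There is an absolute constant $C$ such that $\operatorname{vol}(S_n)\le C(5/6)^n$ for all $n\ge4$.*

**Theorem 4.5 (One Datapoint, Arbitrary Initialization).** *Consider one nonzero datapoint, or any separable collinear dataset, and any $\eta>0$. Probabilities refer to $\theta_0\sim\mathcal N(0,\omega^2I)$ with $\omega>0$.*

*(a) For Lebesgue-almost every $\theta_0$, the loss is eventually strictly decreasing and tends to $0$. In particular, $P<\infty$.*

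*(b) There is an absolute constant $C$ such that, for all $n\ge4$,*

$$\Pr[L_{t+1}>L_t\text{ for some }t\ge n]\le \frac{C}{(\eta\kappa\omega)^{3}}\left(\frac56\right)^n .$$

*Consequently, $\Pr[P\ge K]\le C(\eta\kappa\omega)^{-3}(5/6)^{2K-2}$ for $K\ge3$.*

*(c) There is a periodic trajectory whose loss has period three and is not constant. Moreover, $\Pr[P\ge K]\ge\beta^K$ for all $K\ge1$, where $\beta>0$ does not depend on $K$.*

*(d) If $u_0=q_0$, then $P\le1$.*

Part (d) with $N=1$ is the theorem of Kapoor & Ge. The theorem and the lemmas are proved in Appendix A.1.

### 4.2 Two or More Training Datapoints

For non-collinear data, we can choose $v$ so that one ray of datapoints is barely misclassified while all other points have large margin. The first group shrinks $\|q\|^2$ and the second enlarges it. Their competition makes $\eta\lambda_t$ approximately follow the Ricker map $n\mapsto ne^{\mu-n}$, which has an attracting two-cycle for $\mu$ slightly above $2$. Meanwhile $v$ drifts slowly, until every point is correctly classified.

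**Theorem 4.6 (Edge of Stability on Every Non-Collinear Dataset).** *Fix a separable, non-collinear dataset, $\eta>0$ and $\delta\in(0,1)$. There are $C$ and $t_0$ with the following property. For each $K\ge2$, some balanced initialization of norm at most $CK\log^2K$ has a neighborhood in $\mathbb R^{2h+d}$ on which the following hold.*

*(a) $\lambda_0<\delta/\eta$ and $\lambda_0<\lambda_1<\dots<\lambda_{t_0+1}$.*

*(b) For $0\le j\le K$,*

$$\frac{2-\delta}\eta<\lambda_{t_0+2j}<\frac2\eta<\lambda_{t_0+2j+1}<\frac{2+\delta}\eta .$$

*The times $t_0+2,t_0+4,\dots,t_0+2K$ are local maxima of the loss.*

*(c) The loss is eventually strictly decreasing and tends to $0$.*

The proof is in Appendix A.2. Together with Theorem 4.5(d), it gives an exact classification.

**Corollary 4.7.** *Fix a separable dataset and $\eta>0$. If the inputs are collinear, every balanced trajectory has $P\le1$. Otherwise $P$ is unbounded over balanced trajectories.*

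#### 4.2.1 Small-Margin Case

The initializations above grow with $K$. When the margin is small, bounded ones suffice. Consider unit inputs $\mathbf x_1,\mathbf x_2$ with labels $1,-1$. Their margin is $\gamma=\|\mathbf x_1-\mathbf x_2\|/2$.

**Theorem 4.8 (Two Datapoints with Small Margin).** *For every $\eta>0$ there are $\gamma_0,\beta_1,\beta_2,C>0$ with the following property. If $0<\gamma<\gamma_0$, there is a balanced point with $\|q\|^2=2/\sqrt\eta$ and $\|v\|<1$ such that, from almost every sufficiently close initialization, during the first $\beta_1/\gamma$ steps:*

- *$|\eta\lambda_t-2|\le C\sqrt\gamma$;*
- *the sharpness crosses $2/\eta$ at least $\beta_2/\sqrt\gamma$ times;*
- *the loss has at least $\beta_2/\sqrt\gamma$ local maxima.*

The proof is in Appendix A.3.

## 5 Difference Between Balanced and Unbalanced Initialization

**Source of oscillation.** Balance forces $x=y$, which excludes $D_1$ and $D_2$. By Lemma 4.2, this is why the loss has at most one peak. Without balance, the three factors can take turns being the largest, and each change can start a new rise in the loss.

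**Training dataset size.** Under balance, repeated peaks require two non-collinear datapoints, and any such separable pair suffices. Without balance, one datapoint suffices, but long runs of peaks are exponentially unlikely.

**Learning rate.** With squared loss, Kalra et al. (2025) find oscillation above a critical learning rate. Here every $\eta>0$ admits oscillation. With one datapoint, every $\eta>0$ also gives almost sure convergence of the loss to zero.

## 6 Conclusion and Future Directions

We extended the one-datapoint theorem to arbitrary initialization, where it holds in a probabilistic form and fails in its deterministic form. We also identified exactly the separable datasets for which the balanced statement holds.

We do not claim that the constant $5/6$ is optimal. Theorems 4.6 and 4.8 construct particular positive-measure sets of initializations, and the loss oscillations they produce are small. The behavior of a typical initialization on non-collinear data remains open.

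## A Model Analysis

The constant $C$ may change from line to line, and auxiliary notation is local to each proof. We begin with a lemma that applies to every separable dataset.

**Lemma A.1.** *For small enough $\varepsilon>0$, depending on the data and $\eta$, the nonempty open set $\mathcal U=\{\theta:L<\varepsilon,\ L\|\theta\|^4<\varepsilon\}$ is forward invariant. From any point of $\mathcal U$, the loss decreases strictly to $0$. Moreover, almost every initialization in $\mathbb R^{2h+d}$ has no ties, meaning that $L_{t+1}\ne L_t$ for all $t$.*

*Proof.* Large multiples of a separating parameter lie in $\mathcal U$. Take $\theta\in\mathcal U$ and put $\rho=\|\theta\|$. For small $\varepsilon$ we have $f_i\ge6$ for all $i$, and hence $\rho\ge1/C$.

Since $|\ell'|,\ell''\le\ell$, the step has length at most $CL\rho^2\le\rho$. Along it each $f_i$ changes by at most $CL\rho^4\le1$. So along the step the loss is at most $eL$ and the Hessian norm is at most $CL\rho^4\le1/\eta$. Therefore $L'\le L-\frac\eta2\|\nabla L\|^2$.

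Each $f_i$ is homogeneous of degree three, and $|\ell'|\ge\ell/2$ on $[0,\infty)$. Hence

$$\rho\|\nabla L\|\ge3\sum_if_i|\ell'(f_i)|\ge9L.$$

With $s=\eta\|\nabla L\|/\rho$, we get $L'\le L(1-\frac92s)$ and $\rho'\le\rho(1+s)$. Thus both $L$ and $L\rho^4$ decrease. Also $L-L'\ge\frac{81\eta}2L^2/\rho^2\ge L^{5/2}/C$, so $L_t\to0$.

Finally, $L_{t+1}-L_t$ is an analytic function of $\theta_0$ that is negative on $\mathcal U$. Its zero set is therefore null. ∎

### A.1 Single Datapoint and Collinear Setting

We prove the theorem first and then its supporting lemmas.

*Proof of Theorem 4.5.* By Lemma 4.1,

$$L_{t+1}>L_t\quad\Longrightarrow\quad F_0,\dots,F_t>0\ \text{ and }\ r_0,\dots,r_t\in D.\tag{4}$$

**Part (b).** The initial values of $\alpha_+,\alpha_-,w$ are independent. The first two have law $\sqrt2\,\omega\chi_h$ and the third has law $\mathcal N(0,\omega^2)$. By Stirling's formula, the densities of $\chi_h$ are bounded uniformly in $h$. Thus $\xi_0$ has density at most $C(\eta\kappa\omega)^{-3}$.

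Each $r_0$ corresponds to four sign patterns with $F_0>0$, so (4) and Lemma 4.4 give the first bound. The $K$-th local maximum occurs at a time at least $2K-1$, which gives the second.

**Part (a).** Since $\xi_0$ has a density, we may discard null sets of $\xi_0$. The set $\bigcap_nS_n$ is null. The map (2) is analytic and is a local diffeomorphism at its fixed point $0$. So a nonzero polynomial in $\xi_t$ vanishes only for a null set of $\xi_0$. We may therefore assume that the three magnitudes are nonzero and distinct at all times.

Suppose $F_t>0$ for all $t$. By Lemma 4.1, from some time onward each $r_t$ lies in $D_0$, or lies in some $D_j$ and has $E\le4$. Say $z$ is the largest coordinate at that time. Steps in $D_0$ preserve the order of the coordinates. Steps in $D_3$ with $E\le4$ keep $z$ the largest, by Lemma 4.3. So $z$ remains the largest coordinate forever, and it decreases. In both $D_0$ and $D_3$, however,

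$$|x'-y'|=(1+gz)|x-y|\ge\left(1+\tfrac12|x-y|\right)|x-y|.$$

This forces $|x-y|\to\infty$, a contradiction.

Hence $F_t<0$ at some time. From then on all magnitudes grow, and $F$ decreases by at least $g\|\nabla F\|^2$ per step, where $\|\nabla F\|$ is positive and increasing. If $F$ were bounded below, $g$ would be bounded away from zero, which is incompatible with this decrease. So $F_t\to-\infty$ and $L_t\to0$.

**Part (c).** Write $(x,y,z)=T_3^{-1}(X,Y,Z)$ and suppose $X+Y+Z\le60$. By (3),

$$x+y=\frac{X+Y}{gz-1},\qquad z=Z+gxy.$$

If $x+y+z>60$, then $z>20$ and $gz-1>9$. This gives

$$x+y+z\le Z+\frac{X+Y}9+\frac{(X+Y)^2}{324}<60,$$

a contradiction. So $x+y+z\le60$. We also have $z>1$, and formula (5) below gives $x,y\ge(X+Y)/3600$. The symmetric statements hold for $T_1^{-1}$.

It follows that $T_1^{-1}\circ T_1^{-1}\circ T_3^{-1}$ maps the compact convex set

$$\{x,y,z\ge3600^{-2},\ x+y+z\le60\}$$

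continuously into itself. Brouwer's fixed point theorem gives an orbit with $r_0,r_1\in D_1$, $r_2\in D_3$ and $r_3=r_0$. By Lemma 4.2, $F$ is not constant on this orbit.

To realize the orbit in parameter space, take $\xi=-r_0$, a unit vector $\mathbf p\in\mathbb R^h$, and $\theta^*=(\xi_1\mathbf p,\xi_2\mathbf p,\xi_3\mathbf e)/(\eta\kappa)$. The coefficients evolve by (2). The loss repeats after three steps, and the signs after six.

The gradient descent map is Lipschitz near this orbit. Hence there is $\beta_0>0$ such that, for every $K\geq1$, any initialization within $\beta_0^K$ of $\theta^*$ follows the periodic loss for $3K+3$ steps, with error below a third of its amplitude. These steps contain $K+1$ times, three apart, at which the periodic loss is minimal. Between two consecutive such times, the perturbed loss exceeds its values at both ends. If there are no ties, this gives $K$ local maxima. Ties have probability zero by Lemma A.1, and the ball has Gaussian measure at least $\beta^K$ for some $\beta>0$.

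**Part (d).** Here $x=y$ at all times, so $D_1$ and $D_2$ are never visited. Two local maxima would give a time $t$ with $L_t\ge L_{t+1}<L_{t+2}$. By (4), $r_t,r_{t+1}\in D_3$, which contradicts Lemma 4.2. ∎

*Proof of Lemma 4.1.* We may assume $F'>0$.

In $D_0$, multiplying $gyz<x$ by $gxz<y$ gives $gz<1$, and likewise $gx,gy<1$. The step decreases all magnitudes, and hence also $F$ and $g$. So $g'\max(x',y',z')<1$, which implies $r'\notin D$.

Otherwise, by symmetry, $r\in D_3$ and $E\le4$. Multiply the current and next magnitudes by the current $g$, so that (3) holds with $g=1$. Then $1<z\le2$. With $p=xy$ and $s=x^2+y^2\ge2p$,

$$p'=(1+z^2)p-zs\le(z-1)^2p\le p,\qquad s'=(1+z^2)s-4zp.$$

Since $z'<z$, we get $F'<F$, and so $g$ decreases. Moreover,

$$s'+2zp'=(z^2-1)(2zp-s)\le2(z+1)(z-1)^2p\le s+2zp.$$

Thus $s'+z'^2+2z'p'\le E(r)$. As $g$ has decreased, $E(r')\le4$. ∎

*Proof of Lemma 4.2.* Take $j=3$ and $t=0$. Put $p=xy$ and $b=gz-x/y-y/x$. From (3),

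$$p'=p(1+gzb),\qquad F'-F=gp\,(z^2b-p').$$

The ratio $|x-y|/(x+y)$ is multiplied by $(gz+1)/(gz-1)>1$, so $x/y+y/x$ does not decrease. Since $g_1\le g_0$ and $z_1<z_0$, we have $b_1<b_0$.

If $b_1\le0$, then $F_2<F_1$ directly. If $b_1>0$, then

$$z_1^2b_1<z_0^2b_0\le p_1<p_2,$$

where the middle inequality is the hypothesis $F_1\le F_0$. Again $F_2<F_1$. ∎

*Proof of Lemma 4.3.* Take $j=3$.

**Bijectivity.** Fix a target $(X,Y,Z)\in\mathcal O$, and first treat $g\in[\frac12,1]$ as a free parameter. With $b=gz$, the first two equations of (3) have a positive solution exactly when $b>1$. That solution is

$$x=\frac{X+bY}{b^2-1},\qquad y=\frac{Y+bX}{b^2-1}.\tag{5}$$

The functions $x$ and $y$ decrease from $\infty$ to $0$ on $(1,\infty)$, and $bx$ is decreasing too. The third equation reads $b=gZ+g^2xy$. It therefore has a unique root $b(g)$, which is continuous and increasing in $g$. Hence $F(g)=bxy/g$ is continuous and decreasing. So $g-G(F(g))$ is strictly increasing, negative at $\frac12$, and positive at $1$. Its unique zero gives the unique preimage.

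**Jacobian.** Up to the signs of two rows, $\nabla T_3$ equals $A-\frac{dG}{dF}\nabla F\nabla F^T$, where $\nabla F=(yz,xz,xy)$ and

$$A=\begin{pmatrix}1&-gz&-gy\\-gz&1&-gx\\-gy&-gx&1\end{pmatrix}.$$

Direct expansion gives

$$\det A=1-E,\qquad \nabla F^T\operatorname{adj}(A)\nabla F=\|\nabla F\|^2+2gF\|r\|^2+3g^2F^2>0.$$

Here $E>1$, because $gz>1$. Since $G$ is increasing, the matrix determinant lemma gives $|\det\nabla T_3|\ge E-1>0$. So the bijection is a diffeomorphism.

**Change of largest coordinate.** Suppose $X\ge Z$; the case $Y\ge Z$ is symmetric. The identity $X-Z=(gy-1)(x+z)$ gives $gy\ge1$. Then $Y>0$ gives $g^2xz>gy\ge1$. Hence

$$E\ge2g^2xz+(gy)^2+2(gy)(g^2xz)>5.\qquad∎$$

*Proof of Lemma 4.4.* We show that the volumes contract, and then that $\operatorname{vol}(S_4)$ is finite.

**Contraction.** By change of variables,

$$\operatorname{vol}(S_{n+1})=\int_{S_n}\ \sum_{r\in D:\,T(r)=\bar r}\frac{1}{|\det\nabla T(r)|}\,d\bar r .$$

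Each $\bar r$ has one preimage in each of $D_1,D_2,D_3$. A preimage in $D$ has $|\det\nabla T|>3$. For at least two indices $j$, the $j$-th coordinate of $\bar r$ is not strictly the largest, and the corresponding preimages have $|\det\nabla T|>4$ by Lemma 4.3. So the sum is at most $\frac13+\frac14+\frac14=\frac56$.

**Finiteness.** Let $r_0\in S_4$, and let $M_t>1$ be the largest coordinate of $r_t$. If $r_t=(x,y,z)\in D_3$, the coordinates of $r_{t+1}$ are at most $yz$, $xz$ and $z$. Since $xy<2z$, their pairwise products are at most $2z^3$. Each coordinate of $r_{t+2}$ is at most a coordinate or a pairwise product of $r_{t+1}$. Thus

$$M_{t+1}\le M_t^2,\qquad M_{t+2}\le2M_t^3 .$$

Up to absolute constants, $M_3,M_2,M_1,M_0$ are therefore at least $M_4^{1/2},M_4^{1/3},M_4^{1/6},M_4^{1/9}$. These exponents sum to $10/9$. On $D$ we have $|\det\nabla T(r_t)|\ge\frac34E\ge\frac3{16}M_t^2$. Hence the fourth iterate satisfies

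$$|\det\nabla (T^4)(r_0)|\ge M_4^{20/9}/C.$$

Each point of $D$ has at most $81$ preimages in $S_4$ under $T^4$. The slice of $D_3$ at height $z>1$ lies in $\{0<x,y<z,\ xy<2z\}$, which has area at most $2z(1+\log z)$. Consequently

$$\operatorname{vol}(S_4)\le C\int_1^\infty z^{-20/9}\,z(1+\log z)\,dz<\infty,$$

and the bound is an absolute constant. ∎

### A.2 Non-Collinear Setting

At a balanced point, write $a=\|q\|^2$ and $M_i=v^T\mathbf z_i$, so that $f_i=aM_i$. We will use

$$\nabla^2L=\sum_i\left[\ell''(f_i)\nabla f_i\nabla f_i^T+\ell'(f_i)\nabla^2f_i\right],\tag{6}$$

where

$$\nabla f_i=\begin{pmatrix}M_iq\\M_iq\\a\mathbf z_i\end{pmatrix},\qquad\nabla^2f_i=\begin{pmatrix}0&M_iI&q\mathbf z_i^T\\M_iI&0&q\mathbf z_i^T\\\mathbf z_iq^T&\mathbf z_iq^T&0\end{pmatrix}.$$

*Proof of Theorem 4.6.* We construct one balanced trajectory that satisfies (a) and (b) and enters $\mathcal U$. These are finitely many strict inequalities between continuous functions of $\theta_0$, so they hold on a neighborhood. Lemma A.1 then gives (c).

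**Step 1: a reference orbit.** For small $\tau>0$, put $\mu=2\tau\coth\tau>2$ and $n_\pm=\mu\pm2\tau$. Since $n_+/n_-=e^{2\tau}$, the map $n\mapsto ne^{\mu-n}$ exchanges $n_-$ and $n_+$. The multiplier of this cycle is

$$(1-n_-)(1-n_+)=1-\tfrac83\tau^2+O(\tau^4).$$

Fix $\tau$ so that the multiplier lies in $(0,1)$ and $2-\delta<n_-<2<n_+<2+\delta$.

The map sends $(0,1]$ increasingly onto $(0,e^{\mu-1}]$, which contains $n_-$. On $(0,1]$ it multiplies $n$ by at least $e$. Taking repeated preimages in $(0,1]$ gives an orbit with

$$n_0<\delta,\qquad n_0<n_1<\dots<n_{t_0}=n_-.$$

In the coordinate $\zeta=-\log n$, the map is $\varphi(\zeta)=\zeta+e^{-\zeta}-\mu$.

**Step 2: the initialization.** The $\mathbf z_i$ generate a pointed polyhedral cone of dimension at least two. Choose an extreme ray, with unit direction $\mathbf e$. Let $I_0$ index the points $\mathbf z_i=\kappa_i\mathbf e$ on this ray, and let $I_1\neq\emptyset$ index the rest. Faces of polyhedral cones are exposed, so there is a vector $\mathbf n\perp\mathbf e$ with $\min_{i\in I_1}\mathbf n^T\mathbf z_i=1$. Let $k$ be the number of indices attaining this minimum, and put $\kappa=\sum_{i\in I_0}\kappa_i$.

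For a large parameter $\Lambda$, define

$$R=\frac{e^\Lambda}{2\eta k\Lambda},\qquad a_0=\frac{\Lambda-\log n_0}R,\qquad v_0=R\mathbf n-\frac{\mu}{\eta\kappa\Lambda}\mathbf e .$$

All asymptotic notation below refers to $\Lambda\to\infty$, uniformly in time. Set

$$w=v^T\mathbf e,\qquad \zeta=Ra-\Lambda,\qquad \nu=-\eta\kappa\Lambda w,$$

so that $\zeta_0=-\log n_0$ and $\nu_0=\mu$. The updates are

$$a'=a(1+\eta gw+\eta B)^2,\qquad v'=v+\eta a(g\mathbf e+\mathbf b),\tag{7}$$

where

$$g=\sum_{I_0}\kappa_i\sigma(-a\kappa_iw),\qquad B=\sum_{I_1}M_i\sigma(-aM_i),\qquad\mathbf b=\sum_{I_1}\sigma(-aM_i)\mathbf z_i .$$

**Step 3: expansions.** Suppose $\zeta$ is bounded and $\|v-R\mathbf n\|=O(\Lambda)$. Then $aM_i=(\Lambda+\zeta)\mathbf n^T\mathbf z_i+o(1)$. Only the $k$ minimizing indices contribute to $B$ at leading order, and

$$2\eta\Lambda B=e^{-\zeta}+o(1).\tag{8}$$

Suppose further that $\|v-R\mathbf n\|=O(1/\Lambda)$. Then $g=\kappa/2+o(1)$, and (7) gives

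$$\zeta'=\zeta+e^{-\zeta}-\nu+o(1),\qquad\|v'-v\|=O(\Lambda/R).\tag{9}$$

The points in $I_0$ contribute $|I_0|\log2-\kappa aw/2+O(R^{-2})$ to the loss. Those in $I_1$ contribute $ke^{-\Lambda-\zeta}(1+o(1))$. Therefore

$$2\eta R\Lambda\,(L-|I_0|\log2)=\nu(\Lambda+\zeta)+e^{-\zeta}+o(1).\tag{10}$$

In (6), the terms from $I_0$ are $o(1)$, because $a\to0$ and $M_i\to0$. For $i\in I_1$ we have $|\ell'(f_i)|=O(1/(R\Lambda))$ and $\|\nabla^2f_i\|=O(R)$, so the second summand is $o(1)$. Also $\|\nabla f_i\|^2=2R\Lambda(\mathbf n^T\mathbf z_i)^2(1+o(1))$, and the direction of $\nabla f_i$ approaches that of $(q,q,0)$. Summing the first summands gives

$$\eta\lambda=e^{-\zeta}+o(1).\tag{11}$$

**Step 4: oscillation.** The second iterate of $\varphi$ is a contraction near the cycle, and the reference orbit reaches the cycle in $t_0$ steps. Hence for each $\varepsilon_1>0$ there is $\varepsilon_2>0$ with the following property. Any sequence that starts at $\zeta_0$ and satisfies $|\zeta_{t+1}-\varphi(\zeta_t)|\le\varepsilon_2$ stays within $\varepsilon_1$ of the reference orbit.

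Choose $\beta>0$ small in terms of $\varepsilon_2$, and then $\Lambda$ large. Induction with (9) shows that, for $t\le\beta R/\Lambda^2$,

$$\|v_t-v_0\|\le C\beta/\Lambda,\qquad|\nu_t-\mu|\le C\beta,\qquad|\zeta_t+\log n_t|\le\varepsilon_1 .$$

For small $\varepsilon_1$, equation (11) gives (a) and the sharpness bounds in (b) throughout this range.

Since $\Lambda|\nu_{t+1}-\nu_t|=o(1)$, equation (10) gives

$$2\eta R\Lambda(L_{t+1}-L_t)=\nu_t(\zeta_{t+1}-\zeta_t)+e^{-\zeta_{t+1}}-e^{-\zeta_t}+o(1).$$

On the exact cycle with $\nu_t=\mu$, the main term equals $2\tau(2-\mu)<0$ for the step from $n_-$ to $n_+$. It has the opposite sign for the return step. These signs persist for small $\varepsilon_1$ and $\beta$, which gives the local maxima.

To cover $K$ cycles we need $\beta R/\Lambda^2\ge t_0+2K+1$. Since $\Lambda\sim\log R$, we can arrange this with $R\le CK\log^2K$.

**Step 5: control until all points are classified.** Let $t_*$ be the first time with $w_t>\Lambda$. Put $C_1=\log(4\mu)$ and $C_0=\max(C_1+2\mu,-\zeta_0)$. We prove by induction that, for $t\le t_*$,

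$$\zeta_t\ge-C_0,\qquad\|v_t-v_0\|\le3(w_t-w_0),\qquad a_t\le a_0+C\Lambda^2(w_t-w_0).\tag{12}$$

Assume (12) at a time $t<t_*$. Then $w_0\le w\le\Lambda$ and $\|v-R\mathbf n\|=O(\Lambda)$. So $g\ge e^{-Ca\Lambda}/C$, and $R-C\Lambda\le M_i\le CR$ for $i\in I_1$. For these indices,

$$\sigma(-aM_i)/g\le Ce^{-a(R-C\Lambda)}=O(e^{-\Lambda}).$$

Thus $\|\mathbf b\|\le g/2$ and $0\le B\le g$. By (7),

$$\tfrac12\eta ag\le w'-w\le\|v'-v\|\le\tfrac32\eta ag.\tag{13}$$

This propagates the second bound in (12). Since $|gw+B|\le2g\Lambda$ and $g\le\kappa$, we also have

$$a'-a\le C\Lambda^2ag\le C\Lambda^2(w'-w),$$

which propagates the third.

For the first bound, note that $\eta gw\ge-\mu/\Lambda$, so $a'\ge a(1-2\mu/\Lambda)$. If $\zeta\ge-C_1$, this gives $\zeta'\ge-C_1-2\mu\ge-C_0$. If $-C_0\le\zeta<-C_1$, then (8) gives $\eta B\ge\mu/\Lambda$, so $a'\ge a$. The induction is complete.

**Step 6: entering $\mathcal U$.** Before $t_*$, we have $(\Lambda-C_0)/R\le a\le C\Lambda^3$ and $w\le\Lambda$. For fixed $\Lambda$, the increments in (13) are therefore bounded away from zero, so $t_*<\infty$. By (12) and (13),

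$$\|v_{t_*}-v_0\|=O(\Lambda^3),\qquad a_{t_*}=O(\Lambda^5).$$

Let $t_1\le t_*$ be the first time with $w\ge1$. By (13) and $a'\ge a/2$, we have $w_{t_1}\le1+Ca_{t_1}$. From $t_1$ to $t_*$, each step satisfies $a'-a\ge2\eta ag\ge w'-w$. Hence $\Lambda<w_{t_*}\le1+Ca_{t_*}$.

At time $t_*$ we therefore have $a\ge\Lambda/C$ and $M_i\ge\Lambda/C$ for every $i$. This gives $L\le Ne^{-\Lambda^2/C}$, while $\|\theta\|\le Ce^\Lambda$. For large $\Lambda$, it follows that $\theta_{t_*}\in\mathcal U$. ∎

### A.3 Small-Margin Setting

*Proof of Theorem 4.8.* Following Kapoor & Ge, set $a=\|q\|^2$, $m=v^T(\mathbf x_1-\mathbf x_2)$ and $c=v^T(\mathbf x_1+\mathbf x_2)$. With $\phi_\pm=\sigma(-a(m\pm c)/2)$, the balanced updates are

$$\begin{aligned}
m'&=m+2\eta\gamma^2a(\phi_++\phi_-),\\
c'&=c+2\eta(1-\gamma^2)a(\phi_+-\phi_-),\\
a'&=a\left(1+\tfrac\eta2\left[\phi_+(m+c)+\phi_-(m-c)\right]\right)^2 .
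\end{aligned}$$

Define $X$ and $Y$ by

$$c^2=2\sqrt\eta\,m\,e^X,\qquad a=\frac2{\sqrt\eta}e^{\sqrt mY}.$$

Start from $m_0=\gamma$ and $(X_0,Y_0)=(1,0)$, with $v_0$ in the span of the inputs. Then $a_0=2/\sqrt\eta$ and $\|v_0\|^2=\frac14+O(\gamma)$.

**Expansions.** Suppose $m\in[\gamma,2\gamma]$ and $(X,Y)$ lies in a fixed compact set. From $\sigma(-f)=\frac12-\frac f4+O(f^3)$, we obtain

$$\frac{m'}m=1+O(\gamma),\qquad\frac{c'}c=1-\frac{\eta a^2}2+O(\gamma),\qquad\frac{a'}a=1+\eta\left(m-\frac{ac^2}4\right)+O(\gamma^2).$$

In the new coordinates these read

$$X'=X+8\sqrt m\,Y+O(\gamma),\qquad Y'=Y+\eta\sqrt m\,(1-e^X)+O(\gamma).\tag{14}$$

Expanding $\ell$ to second order gives

$$L=2\log2+\frac m{\sqrt\eta}\left(\frac{e^X}2-1\right)+O(\gamma^{3/2}).\tag{15}$$

For the sharpness, split (6) into a $(q,u)$ block and a $v$ block. We have

$$M_i=O(\sqrt\gamma),\qquad \ell'(f_i)=-\tfrac12+O(\sqrt\gamma),\qquad \ell''(f_i)=\tfrac14+O(\gamma),\qquad \|\mathbf z_1+\mathbf z_2\|=2\gamma.$$

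So the $(q,u)$ block and the off-diagonal blocks have norm $O(\sqrt\gamma)$, while the $v$ block has top eigenvalue $a^2/2+O(\gamma)$. The off-diagonal block changes the top eigenvalue by at most its squared norm divided by the gap between the top eigenvalues of the diagonal blocks. That gap is bounded below, so

$$\eta\lambda=2+4\sqrt m\,Y+O(\gamma).\tag{16}$$

**Confinement.** Equation (14) is an Euler scheme, with step $\sqrt m$ and local error $O(\gamma)$, for

$$\dot X=8Y,\qquad \dot Y=\eta(1-e^X).$$

This flow conserves $H=4Y^2+\eta(e^X-1-X)$. Each iteration therefore changes $H$ by $O(\gamma)$. It also increases $\log m$ by $O(\gamma)$. For small $\beta_1$, induction shows that for all $t\le\beta_1/\gamma$, we have $m_t\in[\gamma,2\gamma]$ and $(X_t,Y_t)$ lies in the compact annulus $\{H_0/2\le H\le2H_0\}$. With (16), this proves the first assertion.

**Counting.** The orbits of the flow in this annulus are closed curves around the origin. By compactness, their periods are at most some $T_0$. There is also $\delta>0$ such that, on each orbit, both $X$ and $Y$ take values above $2\delta$ and below $-2\delta$.

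Divide the first $\beta_1/\gamma$ iterations into windows of $\lceil T_0/\sqrt\gamma\rceil$ steps. By Gronwall's inequality, within each window the iterates follow an orbit of the flow for at least a full period, with error $O(\sqrt\gamma)$. So in every window both $X_t$ and $Y_t$ take values above $\delta$ and below $-\delta$.

By (16), each window contains a crossing of $2/\eta$. Over three consecutive windows, $m$ changes by only $O(\gamma^{3/2})$. By (15), these three windows contain times $t_1<t_2<t_3$ with $L_{t_1}<L_{t_2}>L_{t_3}$.

All these strict inequalities persist near the initialization, as does the first assertion after enlarging $C$. By Lemma A.1, almost every nearby trajectory has no ties, and hence has a local maximum between $t_1$ and $t_3$. There are $\Omega(\gamma^{-1/2})$ disjoint triples of windows, which completes the proof. ∎
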